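# Online quantum state estimation with optimal copy complexity in subcubic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an online estimator for an arbitrary $d$-dimensional state of qubits that reaches trace-norm error $\varepsilon$ from the optimal number of copies, $O(d^2/\varepsilon^2)$, in time $\tilde O(d^2/\varepsilon^2+d^{5/2}/\varepsilon)$. Time counts both quantum gates and classical arithmetic operations. The estimator needs $\tilde O(d^2)$ qubits and noiseless gates between arbitrary pairs of qubits, but no quantum random-access memory. Its running time is polynomially below the $\Omega(d^3/\varepsilon^2)$ required by any estimator that measures copies separately. For $\varepsilon\le d^{-1/2}$ it does polylogarithmic work per copy, which is optimal up to logarithms. For states of rank at most $r$, combining it with matrix-exponentiated gradient updates gives $O(dr\log d/\varepsilon^2)$ copies and time $\tilde O(dr/\varepsilon^2+dr^{3/2}/\varepsilon)$. This time is optimal up to logarithms when $\varepsilon\le r^{-1/2}$.

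## I. Introduction

Characterizing a quantum state consumes copies of the state and processing time. The first cost is understood. For trace-norm error $\varepsilon$ in dimension $d$, $\Theta(d^2/\varepsilon^2)$ copies are necessary and sufficient, and $\Theta(dr/\varepsilon^2)$ if the rank is at most $r$ [OW16, HHJ+17, SSW25]. Much less is known about the second.

Youssry, Ferrie and Tomamichel [YFT19] asked for an estimator that is online, fast and provably convergent. Their matrix-exponentiated gradient (MEG) estimator measures one copy at a time and spends $O(d^3)$ operations per update. However its updates are accelerated, an estimator of this kind needs $\Omega(d^3/\varepsilon^2)$ copies [CHL+23, NZ26], and hence at least that much time. Joint measurements save a factor of $d$ in copies. However, the circuits known to us for those measurements cost more than they save, so this advantage in copies has not been an advantage in time.

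We show that both costs can be reduced together, given a quantum register that persists between copies. The main results are as follows.

- An arbitrary state can be estimated from $O(d^2/\varepsilon^2)$ copies in time $\tilde O(d^2/\varepsilon^2+d^{5/2}/\varepsilon)$. To our knowledge, this is the first running time subcubic in $d$.
- For any rank bound $r$, one can maintain a running estimate that, after $t\ge 4d^2r$ copies, has the optimal error $O(\sqrt{dr/t})$ and costs $\mathrm{polylog}(t)$ operations per copy.
- With an extra factor $\log d$ in copies, a state of rank at most $r$ can be estimated in time $\tilde O(dr/\varepsilon^2+dr^{3/2}/\varepsilon)$ on $\tilde O(dr)$ qubits.

*Related work:* The original copy-optimal estimators use the Schur transform. Pelecanos, Spilecki, Tang and Wright [PSTW25] gave a copy-optimal estimator with polynomial gate complexity, and Hu et al. [HCT+24] gave a streaming estimator with small memory. The sequential Schur transform in [BFG+25] costs $\tilde O(d^4)$ gates per copy. Measurements on bounded batches of copies are studied in [CLL24, NZ26]. Nearly optimal time is known for pure states [GGH+26].

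Our measurement is a von Neumann pointer measurement with the structure of Jordan's gradient algorithm [Jor05]. Van Apeldoorn et al. [vACGN23] used that structure for tomography, with a superposition over Hermitian matrices, assuming access to a state-preparation unitary. We assume only copies. Weak collective measurements of copies were used for pure qubit states in [SJR+18] and for shadow tomography in [Sin25].

The circuit uses the sorting-based memory access of Beals et al. [BBG+13]. Sharing work among many instances of a unitary is also the idea of [Kre23]. Our low-rank estimator is closest to that of Brandão, Kueng and Stilck França [BKF21], who run MEG on measurements in random bases. It also uses random dimension reduction (compare [LT26]) and the sketching of matrix exponentials from [AK07].

## II. Summary of main results

The estimator keeps a quantum register, the *pointer*, in a superposition of small Hermitian matrices $H$. Each copy is rotated by $e^{iH}$ and discarded. This shifts the variable conjugate to $H$ by approximately $\rho$, so the pointer accumulates a running sum without being measured. The size $s$ of the entries of $H$ plays the role of a learning rate.

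> **Algorithm 1: pointer measurement on $N$ copies with coupling $s$**
>
> 1. Prepare the pointer in the state $\sum_x g(x)|x\rangle$, where $x$ encodes a Hermitian matrix $H(x)$ with entries of modulus at most $s$.
> 2. For each copy, apply $\sum_x|x\rangle\langle x|\otimes e^{iH(x)}$ and discard the copy.
> 3. Measure the pointer in the Fourier basis, obtaining a Hermitian matrix $Q$.
> 4. Return $Y=Q/N$.

Section IV bounds the error by two terms. The initial spread of the pointer contributes $O(d^{3/2}/(sN))$. Everything else is controlled by the disturbance to a single copy, which is $O(s\sqrt d)$. The choice $s=\sqrt{d/N}$ gives the optimal error $O(d/\sqrt N)$.

Done directly, step 2 costs at least $d^2$ gates per copy, since $H$ has $d^2$ entries. Section V avoids this. Simulating $e^{iH}$ needs only $\tilde O(1+ds)$ lookups of entries, and a sorting network serves one lookup for each of $d^2$ copies with $\tilde O(d^2)$ gates in total. The coupling decreases as data accumulate, so later copies are cheaper to process. For rank at most $r$ and $t>3d^2$, we obtain a running estimate with
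$$
\mathbb E\|\hat\rho_t-\rho\|_1=O\Big(\sqrt{dr/t}\Big),\qquad \text{work on copy } t=\tilde O\Big(1+d\sqrt{r/t}\Big).
$$

Section VI treats low-rank states with a smaller pointer. It estimates only diagonal blocks of size about $r$ in random Clifford bases, and MEG assembles these partial estimates. Every $O(\log d)$ updates halve the error.

## III. Preliminaries

We first fix the model, then define the pointer and recall the MEG bound.

### A. Problem statement

Independent copies of an unknown state $\rho$ on $\mathbb C^d$ arrive one at a time, where $d\ge4$ is a power of two. We are given a bound $r$ on the rank, and $r=d$ means that nothing is assumed. The goal is to output a density matrix close to $\rho$ in trace norm.

We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms. The Ky Fan norm $\|X\|_{(r)}$ is the sum of the $r$ largest singular values. For Hermitian matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$.

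*Time* is the number of two-qubit gates, single-qubit measurements and resets, plus the number of classical arithmetic operations. Gates are noiseless and may act on any pair of qubits. Arithmetic is exact, and drawing a random bit or Gaussian counts as one operation. The notation $\tilde O$ hides factors polylogarithmic in $d$, the number of copies, and the inverse error and failure probability.

Fix $\omega=2.4$. Products, QR factorizations and Hermitian eigendecompositions of $\ell\times\ell$ matrices take $\tilde O(\ell^\omega)$ operations, the last with inverse-polynomial backward error and failure probability [CW90, DDH07, BGKS23]. We only diagonalize matrices that are themselves estimates, and we absorb the backward error into their error.

### B. The pointer

Fix a block size $k\le d$ that is a power of two. Let $\Phi$ be the channel that dephases the first $\log_2(d/k)$ qubits. It keeps the $d/k$ diagonal blocks of size $k$, and it is the identity when $k=d$.

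Let $\mathcal A$ be the real space of Hermitian matrices with this block structure. Its dimension is $m=dk$. It has an orthonormal basis $B_1,\dots,B_m$ consisting of
$$
|a\rangle\langle a|,\qquad \frac{|a\rangle\langle b|+|b\rangle\langle a|}{\sqrt2},\qquad \frac{i|a\rangle\langle b|-i|b\rangle\langle a|}{\sqrt2},
$$
where $a<b$ lie in the same block. Directly from the definition,
$$
\sum_jB_j^2=kI,\qquad \|B_j\|\le 1,\qquad \|B_j\|_1\le\sqrt2,\qquad \Phi(\rho)=\sum_j\operatorname{tr}(\rho B_j)B_j. \tag{1}
$$

Given $N$ and $s\in[1/N,1]$, let $L$ be the least power of two with $L\ge2N$. For $x\in\mathbb Z^m$ define
$$
H(x)=\frac sL\sum_jx_jB_j,\qquad g(x)=\prod_j g_1(x_j),\qquad g_1(u)=\sqrt{\frac4{3L}}\cos^2\Big(\frac{\pi u}{2L}\Big)\mathbf 1_{|u|\le L}.
$$
The vector $g_1$ is normalized. Under the distribution $g(x)^2$, the coordinates of $x$ are independent, symmetric and at most $L$ in modulus. So (1) gives
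$$
\sum_xg(x)^2H(x)^2\preceq s^2kI. \tag{2}
$$

The Fourier measurement of a joint state $\sum_x|x\rangle\otimes\psi_x$ returns $\theta\in[-\pi,\pi)^m$ with density $(2\pi)^{-m}\|\sum_xe^{-ix\cdot\theta}\psi_x\|^2$. We record the outcome as
$$
Q=\sum_jq_jB_j,\qquad q_j=(L/s)\theta_j .
$$
This defines Algorithm 1 for every block size. We write $Q_0$ for the outcome on a pointer that has met no copies.

### C. The MEG method on the trace-norm ball

We need MEG for differences of states. The following standard bound comes from doubling the dimension.

**Lemma 1.** *Let $S_1,\dots,S_T$ be Hermitian with $\|S_t\|\le1$, and let $\eta>0$. Set*
$$
G_t=\eta\sum_{u<t}S_u,\qquad A_t=\frac{\sinh G_t}{\operatorname{tr}\cosh G_t}.
$$
*Then $\|A_t\|_1\le1$, and every Hermitian $\Delta$ with $\|\Delta\|_1\le1$ satisfies*
$$
\sum_{t=1}^T\langle S_t,\Delta-A_t\rangle\le\frac{\log(2d)}\eta+\frac{\eta T}2 .
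$$

*Proof.* The first claim follows from $|\sinh|\le\cosh$. Lemma 1 of [YFT19], which extends a bound in [TRW05], states that
$$
\log\operatorname{tr}\exp(\log\xi+\eta X)\le\eta\operatorname{tr}(\xi X)+\eta^2/2
$$
for a positive definite state $\xi$ and Hermitian $X$ with $\|X\|\le1$. Apply it to $\xi\propto e^{G_t}\oplus e^{-G_t}$ and $X=S_t\oplus(-S_t)$, and sum over $t$. This gives
$$
\log(2\operatorname{tr}\cosh G_{T+1})-\log(2d)\le\eta\sum_t\langle S_t,A_t\rangle+\eta^2T/2 .
$$
The first term is at least $\|G_{T+1}\|\ge\eta\sum_t\langle S_t,\Delta\rangle$. ∎

## IV. Convergence analysis

We bound the initial spread of the pointer and then follow the pointer as it is coupled to the copies.

### A. The initial spread

**Lemma 2.** *We have $\mathbb E\|Q_0\|_1\le5d\sqrt k/s$. If $k=d$, then also $\mathbb E\|Q_0\|=O(\sqrt d/s)$.*

*Proof.* The coordinates of $Q_0$ are independent and symmetric. The function $\cos^2(\pi u/2L)\mathbf 1_{|u|\le L}$ has a derivative with Lipschitz constant $\pi^2/(2L^2)$. Its second differences on the integers are at most this constant in modulus, and they vanish for $|u|>L$. By Parseval's identity,
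$$
\mathbb E\big(2\sin(\theta_j/2)\big)^4\le\frac4{3L}(2L+1)\frac{\pi^4}{4L^4}\le\frac{\pi^4}{L^4}.
$$
Since $|\theta|\le\pi|\sin(\theta/2)|$ on $[-\pi,\pi]$, we get $(\mathbb Eq_j^4)^{1/4}\le\pi^2/(2s)\le5/s$. Therefore
$$
\mathbb E\|Q_0\|_1\le\sqrt d\;\mathbb E\|Q_0\|_F\le5\sqrt{dm}/s=5d\sqrt k/s .
$$

Latała's inequality [Lat05] implies that a real $d\times d$ matrix with independent centered entries of fourth moment at most $b^4$ has expected operator norm $O(b\sqrt d)$. Applying it to the diagonal of $Q_0$ and to the real and imaginary parts of its two triangles proves the second claim. ∎

### B. The effect of the copies

The next lemma is the main statistical step. The observables $B_j$ do not commute, so $Q$ is not a classical sum of independent contributions. We instead turn on the coupling continuously and compare the resulting state with one in which a single copy is left out.

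**Lemma 3.** *For every state $\rho$ and every $1\le r\le d$, the output of Algorithm 1 satisfies*
$$
\mathbb E\min\big\{1,\|Y-\Phi(\rho)\|_{(r)}\big\}\le\frac{\mathbb E\|Q_0\|_{(r)}}N+2s\sqrt k .
$$

*Proof.* Let $|\psi\rangle$ purify $\rho$. Let $H^{(t)}=\sum_x|x\rangle\langle x|\otimes H(x)$ act on the pointer and copy $t$. These operators commute for different $t$. For $\tau\in[0,1]$ put
$$
\Psi_\tau=\prod_{t=1}^Ne^{i\tau H^{(t)}}\,|g\rangle|\psi\rangle^{\otimes N},
$$
and let $\Psi_\tau^{(t)}$ be the same vector with the $t$-th unitary omitted. By (2),
$$
\|\Psi_\tau-\Psi_\tau^{(t)}\|^2=\sum_xg(x)^2\big\|(e^{i\tau H(x)}-I)\psi\big\|^2\le\tau^2s^2k. \tag{3}
$$

Let $\Lambda\subset\mathcal A$ be the lattice generated by the matrices $(2\pi L/s)B_j$. Let $f:\mathcal A\to\mathbb R$ be smooth, $\Lambda$-periodic and 1-Lipschitz in trace norm. Its gradient $\nabla f=\sum_j(\partial_jf)B_j$ satisfies $|\langle\nabla f,A\rangle|\le\|A\|_1$ for all $A\in\mathcal A$. The gradient has an eigenbasis whose rank-one projectors lie in $\mathcal A$, so $\|\nabla f\|\le1$.

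Regard functions of $Q$ as multiplication operators in the Fourier representation, and define
$$
\varphi(\tau)=\langle\Psi_\tau|\,f\big(Q-\tau N\Phi(\rho)\big)\,|\Psi_\tau\rangle .
$$
In this representation $\Psi_\tau$ is a trigonometric polynomial, and $(s/L)x_j$ acts as $i\,\partial/\partial q_j$. Hence
$$
i[f,H^{(t)}]=\sum_j\partial_jf\otimes B_j^{(t)}.
$$
Differentiating $\varphi$ and using (1), we obtain
$$
\varphi'(\tau)=\sum_{t=1}^N\langle\Psi_\tau|X_t|\Psi_\tau\rangle,\qquad X_t=\sum_j(\partial_jf)\big(Q-\tau N\Phi(\rho)\big)\otimes\big(B_j^{(t)}-\operatorname{tr}(\rho B_j)I\big).
$$

For each value of $Q$, the operator $X_t$ acts on copy $t$ as $\nabla f-\operatorname{tr}(\rho\nabla f)I$. Thus $\|X_t\|\le2$. In $\Psi_\tau^{(t)}$, copy $t$ is in the state $\rho$ and is independent of the pointer, so $X_t$ has expectation zero there. By (3),
$$
|\langle\Psi_\tau|X_t|\Psi_\tau\rangle|\le2\|X_t\|\,\|\Psi_\tau-\Psi_\tau^{(t)}\|\le4\tau s\sqrt k .
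$$
Summing over $t$ and integrating over $\tau$ yields
$$
\mathbb Ef\big(Q-N\Phi(\rho)\big)\le\mathbb Ef(Q_0)+2Ns\sqrt k. \tag{4}
$$

Convolution with a smooth bump function preserves periodicity and the Lipschitz constant. By uniform approximation, (4) therefore also holds for
$$
f(A)=\min_{\Gamma\in\Lambda}\|A-\Gamma\|_{(r)}.
$$
For this choice, $f(Q_0)\le\|Q_0\|_{(r)}$.

It remains to remove the lattice. Suppose that $\|Q-N\Phi(\rho)-\Gamma\|_{(r)}<N$ for some $\Gamma\in\Lambda$. By (1), every coordinate of $Q-\Gamma$ has modulus less than $(1+\sqrt2)N<\pi L/s$. The coordinates of $Q$ lie in $[-\pi L/s,\pi L/s)$, which forces $\Gamma=0$. Consequently
$$
f\big(Q-N\Phi(\rho)\big)\ge N\min\{1,\|Y-\Phi(\rho)\|_{(r)}\}.
$$
Dividing (4) by $N$ finishes the proof. ∎

Balancing the two terms gives the two choices of coupling that we will use.

**Corollary 4.** *For every state $\rho$:*

*(a) If $N\ge d$ and $s=\sqrt{d/N}$, then $\mathbb E\min\{1,\|Y-\Phi(\rho)\|_1\}\le7\sqrt{dk/N}$.*

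*(b) If $k=d$, $N\ge r$ and $s=\sqrt{r/N}$, then $\mathbb E\min\{1,\|Y-\rho\|_{(r)}\}=O(\sqrt{dr/N})$.*

*Proof.* Combine Lemmas 2 and 3. For (a), take $r=d$. For (b), use $\|Q_0\|_{(r)}\le r\|Q_0\|$. ∎

## V. Runtime analysis

This section implements Algorithm 1 by processing $m$ copies in lockstep. It then proves the main theorem and its running version.

### A. A circuit for the pointer measurement

The first tool is due to [BBG+13]. We include the short argument.

**Lemma 5.** *Let $T$ be a table of $m$ words of $w$ bits. The map*
$$
|T\rangle|j_1,\dots,j_m\rangle|y_1,\dots,y_m\rangle\mapsto|T\rangle|j_1,\dots,j_m\rangle|y_1\oplus T_{j_1},\dots,y_m\oplus T_{j_m}\rangle
$$
*has an exact circuit with $m\cdot\mathrm{poly}(w,\log m)$ gates and ancillas. The ancillas are returned to zero.*

*Proof.* Form one record for each table entry and one for each request. Sort the $2m$ records by address with Batcher's network, placing each table entry before the requests for it. In round $i=0,\dots,\lceil\log_2 2m\rceil$, a record without a word copies the word, if there is one, from the record $2^i$ places earlier, provided their addresses agree. Every request then holds its word. Sort the records back into their original order.

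This is a Boolean circuit of the stated size. Run it reversibly, copy out the answers, and undo it. ∎

We also use Hamiltonian simulation in the following form [LC19; GSLW19, Corollary 62]. Suppose that a unitary $U$ with $a$ ancilla qubits satisfies $\|\alpha\langle0|U|0\rangle-H\|\le\gamma/2$ for a Hermitian $H$. Then $O(\alpha+\log(2/\gamma))$ controlled uses of $U$ and $U^\dagger$, with $O(a)$ further gates per use, give a unitary $V$ with
$$
\|\langle0|V|0\rangle-e^{iH}\|\le\gamma. \tag{5}
$$
Apart from the calls to $U$, the circuit does not depend on $H$. Its angles can be computed in time $\tilde O((1+\alpha)^3)$ [Haa19].

**Lemma 6.** *For every $\delta\in(0,1)$, Algorithm 1 can be implemented in one pass over the copies, on $\tilde O(m)$ qubits, in time*
$$
\tilde O\big((N+m)(1+ks)\big).
$$
*The output $Y'$ can be coupled with the ideal output $Y$ so that $\|Y'-Y\|_1\le\delta$ with probability at least $1-\delta$.*

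*Proof.* We treat the three quantum steps in turn.

*Preparation.* On $\{-L,\dots,L-1\}$, the amplitude $g_1(u)$ is proportional to $2+e^{i\pi u/L}+e^{-i\pi u/L}$. It is the quantum Fourier transform of a state with three nonzero amplitudes. So the pointer is prepared with $\tilde O(m)$ gates.

*Coupling.* Fix a pointer value $x$. Label the basis of a copy by $(c,a)$, where $c$ is the block and $a$ is the position within it. Define $U$ by the following operations.

1. Use Hadamard gates to put an ancilla index $b$ in uniform superposition over $k$ values.
2. Look up the one or two coordinates of $x$ that determine $H(x)_{(c,b),(c,a)}$.
3. Rotate a flag qubit so that its amplitude on $|0\rangle$ is $H(x)_{(c,b),(c,a)}/s$. This number has modulus at most one.
4. Undo the lookups, swap $a$ with $b$, and apply Hadamard gates to the ancilla index.

Then $\langle0|U|0\rangle=H(x)/(ks)$. Implementing $U$ to inverse-polynomial accuracy takes $O(1)$ lookups and $\tilde O(1)$ other gates. Hence (5) can be achieved with $\tilde O(1+ks)$ lookups and other gates.

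Collect the arriving copies into batches of $m$, and run this circuit on all copies of a batch in lockstep. By Lemma 5, with the pointer as the table, each round of lookups costs $\tilde O(m)$ gates. A batch therefore costs $\tilde O(m(1+ks))$ gates, and there are $\lceil N/m\rceil$ batches. Computing the angles costs no more than one batch, because $(1+ks)^2\le4m$.

The lookups leave $x$ unchanged. For every $x$, equation (5) gives $\|V|0\rangle v-|0\rangle e^{iH(x)}v\|\le\sqrt{2\gamma}$ for all unit vectors $v$. This bound includes the phase and is uniform in $x$, so it also holds on superpositions of pointer values. The total error in the state is at most $N\sqrt{2\gamma}$, which is below $\delta/4$ for a suitable inverse-polynomial $\gamma$.

*Readout.* Embed each pointer coordinate in $\mathbb Z_K$, where $K>2L$ is a power of two. Apply the quantum Fourier transform and measure, obtaining $y\in\{-K/2,\dots,K/2-1\}^m$. Report $\theta=2\pi y/K$.

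To compare this with the ideal measurement, imagine drawing $v$ uniformly from $[0,1)^m$ and first applying the phase $e^{-2\pi i\,x\cdot v/K}$. Then $2\pi(y+v)/K$ has exactly the density of the ideal Fourier measurement. This phase differs from the identity by at most $2\pi mL/K$ in operator norm. Dropping $v$ from the report changes $Y$ by at most $2\sqrt2\pi mL/(KsN)$ in trace norm. Both errors are below $\delta/4$ when $K$ is a sufficiently large multiple of $mL/\delta$. The readout uses $\tilde O(m)$ gates. ∎

### B. The estimator

We can now prove the main theorem. The rounding lemmas that it uses are in Appendix A.

**Theorem 7.** *For every $1\le r\le d$ and $N\ge dr$, there is a one-pass estimator on $\tilde O(d^2)$ qubits with the following property. Given $N$ copies of any state $\rho$ of rank at most $r$, it outputs a density matrix $\hat\rho$ with*
$$
\mathbb E\|\hat\rho-\rho\|_1=O\Big(\sqrt{dr/N}\Big)
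\qquad\text{in time}\qquad
\tilde O\Big((N+d^2)\big(1+d\sqrt{r/N}\big)\Big).
$$
*In particular, for $0<\varepsilon<1$:*

*(i) An arbitrary state is estimated to expected error $\varepsilon$ from $O(d^2/\varepsilon^2)$ copies in time $\tilde O(d^2/\varepsilon^2+d^{5/2}/\varepsilon)$.*

*(ii) If $\varepsilon\le d^{-1/2}$, a state of rank at most $r$ is estimated to expected error $\varepsilon$ from $O(dr/\varepsilon^2)$ copies in time $\tilde O(dr/\varepsilon^2)$.*

*Proof.* Run Lemma 6 with $k=d$, $s=\sqrt{r/N}$ and $\delta=1/N$. Apply Lemma 12 to $Y'$ with failure probability $1/N$, and then apply Lemma 13. Except with probability $O(1/N)$, the resulting state satisfies
$$
\|\hat\rho-\rho\|_1\le84\,\|Y-\rho\|_{(r)}+O(1/N).
$$
The left side never exceeds $2$, so Corollary 4(b) gives the error bound.

The rounding needs $\tilde O(1)$ products of $Y'$ with $d\times O(r)$ matrices. It costs $\tilde O(d^2r^{\omega-2})\le\tilde O(d^2\sqrt r)$. This is within the time of Lemma 6, since $(N+d^2)\,d\sqrt{r/N}\ge2d^2\sqrt r$.

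For (i) and (ii), take $N$ to be a large constant multiple of $dr/\varepsilon^2$. Then $d\sqrt{r/N}=O(\varepsilon\sqrt d)$, and $N\ge d^2$ in both cases. ∎

The number of copies need not be known in advance.

**Corollary 8.** *For states of rank at most $r$, there is an estimator that holds a density matrix $\hat\rho_t$ after every $t>3d^2$ copies, with $\mathbb E\|\hat\rho_t-\rho\|_1=O(\sqrt{dr/t})$. It uses $\tilde O(d^2)$ qubits and performs $\tilde O(1+d\sqrt{r/t})$ operations between copies $t$ and $t+1$.*

*Proof.* Run Theorem 7 on consecutive epochs of lengths $N_j=2^jd^2$, for $j\ge0$. Use two buffers, and spread the work on each batch evenly over the arrival of the next batch.

The readout and rounding for epoch $j$ cost $\tilde O(d^2\sqrt r)$. Spread them over the last $N_j$ arrivals of epoch $j+1$. This respects the claimed bound, because $d^2\sqrt r/N_j\le d\sqrt{r/N_j}$. During epoch $j\ge2$, report the estimate from epoch $j-2$, whose length is at least $t/8$. ∎

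## VI. Faster estimation of low-rank states

When $r\ll d$, a pointer with $d^2$ coordinates is wasteful. In this section $k$ is the least power of two with $k\ge r$.

### A. Random blocks detect the error

For a uniformly random Clifford unitary $C$, define
$$
\Phi_C(X)=C^\dagger\Phi(CXC^\dagger)C,\qquad F(X)=\mathbb E_C\|\Phi_C(X)\|_1 .
$$
Such a $C$ can be sampled in time $\tilde O(1)$ as a circuit of $O(\log^2d)$ gates [BM21]. It can therefore be applied to a classical vector in time $\tilde O(d)$. The function $F$ is convex, and the next lemma shows that it controls the Ky Fan norm.

**Lemma 9.** *For every Hermitian $X$ and every $\kappa>0$,*
$$
\|X\|_{(r)}\le(\kappa+1)F(X)+\frac3\kappa\|X\|_1 .
$$

*Proof.* Choose a Hermitian $W$ of rank at most $r$ with $\|W\|\le1$ and $\langle W,X\rangle=\|X\|_{(r)}$. Its traceless part $W_0$ satisfies $\|W_0\|\le2$ and $\operatorname{tr}W_0^2\le r$. Since $|\operatorname{tr}X|\le F(X)$, we have $\|X\|_{(r)}\le\langle W_0,X\rangle+F(X)$.

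The map $\Phi_C$ keeps $dk-1$ non-identity Pauli operators and sends the others to zero. The Clifford group acts transitively on these operators, up to sign. So each is kept with probability
$$
\lambda=\frac{dk-1}{d^2-1}\ge\frac k{2d}.
$$
The group is also transitive on the $(d^2-1)(d^2/2-2)$ ordered pairs of distinct commuting non-identity Pauli operators. Each such pair is kept with the same probability
$$
\mu\le\frac{(dk-1)^2}{(d^2-1)(d^2/2-2)}\le\frac52\lambda^2 .
$$

Expand $W_0$ in the Pauli basis. Anticommuting pairs cancel in both $W_0^2$ and $\Phi_C(W_0)^2$, so
$$
\mathbb E\big[\Phi_C(W_0)^2\big]=\mu W_0^2+(\lambda-\mu)\frac{\operatorname{tr}W_0^2}d\,I .
$$
Thus $V=\Phi_C(W_0)/\lambda$ has $\mathbb EV=W_0$ and $\mathbb EV^2\preceq(10+2r/k)I\preceq12I$.

Let $V_\kappa$ be $V$ with its eigenvalues clipped to $[-\kappa,\kappa]$. The scalar inequality $(|u|-\kappa)_+\le u^2/(4\kappa)$ gives $\pm(V-V_\kappa)\preceq V^2/(4\kappa)$. Hence $\|W_0-\mathbb EV_\kappa\|\le3/\kappa$. Since $V_\kappa$ is fixed by $\Phi_C$,
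$$
\langle W_0,X\rangle\le\mathbb E\langle V_\kappa,\Phi_C(X)\rangle+\frac3\kappa\|X\|_1\le\kappa F(X)+\frac3\kappa\|X\|_1 .\qquad∎
$$

### B. Halving the error with MEG

A Hermitian matrix of rank at most $2r$ is *in factored form* if it is stored as $VMV^\dagger$, where $V$ has at most $2r$ orthonormal columns.

**Lemma 10.** *Let $\rho$ have rank at most $r$, and let $R\in(0,1]$ and $\delta\in(0,1)$. Suppose we are given $\sigma$ in factored form with $\|\rho-\sigma\|_1\le R$. Then we can find $\sigma'$ in factored form such that $\|\rho-\sigma'\|_1\le R/2$ with probability at least $1-\delta$. This uses $O(dr\log(d/\delta)/R^2)$ copies, $\tilde O(dr)$ qubits and time $\tilde O(dr/R^2+dr^{3/2}/R)$.*

*Proof.* Put $\Delta=(\rho-\sigma)/R$, $\nu=10^{-6}$ and $T=\lceil8\nu^{-2}\log(4d/\delta)\rceil$. Run the iteration of Lemma 1 with $\eta=\nu$, choosing $S_t$ as follows.

1. Draw a fresh Clifford unitary $C_t$, and write $\Phi_t=\Phi_{C_t}$.
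2. Compute a Hermitian $D_t$ fixed by $\Phi_t$ such that, conditionally on $C_t$ and all earlier steps,
$$
\Pr\big\{\|D_t-\Phi_t(\Delta-A_t)\|_1>\nu\big\}\le\nu. \tag{6}
$$
3. Set $S_t=\operatorname{sign}(D_t)$.

We first prove accuracy assuming (6), and then implement step 2.

*Accuracy.* The variable $Z_t=\langle S_t,\Delta-A_t\rangle=\langle S_t,\Phi_t(\Delta-A_t)\rangle$ lies in $[-2,2]$. When the error in (6) is at most $\nu$, we have $Z_t\ge\|\Phi_t(\Delta-A_t)\|_1-2\nu$. Otherwise the same holds with $4$ in place of $2\nu$. The earlier steps determine $A_t$, so
$$
\mathbb E[Z_t\mid\text{earlier steps}]\ge F(\Delta-A_t)-6\nu .
$$

Lemma 1 gives $\sum_tZ_t\le\nu T$. By the Azuma–Hoeffding inequality, the sum of the conditional expectations exceeds $\sum_tZ_t$ by more than $\nu T$ with probability at most $e^{-\nu^2T/8}\le\delta/4$. Outside this event, convexity gives $F(\Delta-\bar A)\le8\nu$ for the average $\bar A=\frac1T\sum_tA_t$. Lemma 9 with $\kappa=\nu^{-1/2}$ then yields
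$$
\|\Delta-\bar A\|_{(r)}\le22\sqrt\nu .
$$

Lemma 14(a) supplies implicitly stored matrices $\hat A_t$ such that, except with probability $\delta/4$, $\|\hat A_t-A_t\|_1\le\nu$ for all $t$. So the matrix $X=\sigma+\frac RT\sum_t\hat A_t$ satisfies $\|X-\rho\|_{(r)}\le23\sqrt\nu R$. Apply Lemma 12 to $X$ with failure probability $\delta/4$. Its output obeys
$$
\|\sigma'-\rho\|_1\le21\cdot23\sqrt\nu\,R<R/2 .
$$

*Implementation.* Write
$$
\Phi_t(\Delta-A_t)=\frac{\Phi_t(\rho)-\Phi_t(\sigma)}R-\Phi_t(A_t).
$$
All three terms are stored as blocks in the basis given by $C_t$.

To estimate $\Phi_t(\rho)$, apply $C_t$ to each copy and run Algorithm 1 with block size $k$. By Corollary 4(a), Lemma 6 and Markov's inequality, $N=\Theta(dk/R^2)$ copies give trace-norm error at most $\nu R/2$ with probability at least $1-\nu/2$. Here $ks=k\sqrt{d/N}=O(R\sqrt k)$, so the time is $\tilde O(dk/R^2+dk^{3/2}/R)$.

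The blocks of $\Phi_t(\sigma)$ are computed from the factors of $\sigma$. Those of $\Phi_t(A_t)$ are estimated by Lemma 14(b), with error and failure probability $\nu/2$. This proves (6).

These two computations, the blockwise sign, and the final rounding each cost $\tilde O(dk^{\omega-1})\le\tilde O(dk^{3/2})$. Since $k<2r$ and $T=O(\log(d/\delta))$, the resource bounds follow. ∎

Restarting at geometrically decreasing scales gives the low-rank theorem.

**Theorem 11.** *For every $1\le r\le d$ and $\varepsilon,\delta\in(0,1)$, there is a one-pass estimator on $\tilde O(dr)$ qubits with the following property. For every state $\rho$ of rank at most $r$, it outputs a density matrix $\hat\rho$ in factored form such that $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $1-\delta$. It uses*
$$
O\Big(\frac{dr\log(d/\delta)}{\varepsilon^2}\Big)\ \text{copies}\qquad\text{and time}\qquad\tilde O\Big(\frac{dr}{\varepsilon^2}+\frac{dr^{3/2}}\varepsilon\Big).
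$$

*Proof.* Let $J=\lceil\log_2(5/\varepsilon)\rceil$ and start from $\sigma=0$. For $j=0,\dots,J-1$, apply Lemma 10 with $R=2^{-j}$ and failure probability $2^{j-J-1}\delta$. With probability at least $1-\delta/2$, the final error is at most $\varepsilon/5$. Lemma 13 then gives the required density matrix.

The number of copies is
$$
O\Big(dr\sum_{j<J}4^j\big(\log(d/\delta)+J-j\big)\Big)=O\big(dr\log(d/\delta)/\varepsilon^2\big).
$$
The running times sum geometrically in the same way. ∎

### C. Discussion

An estimator running in time $\mathcal T$ touches at most $2\mathcal T$ copies, so lower bounds on copies are also lower bounds on time. For sufficiently small $\varepsilon$ and success probability $2/3$, every estimator needs $\Omega(dr/\varepsilon^2)$ copies [HHJ+17, SSW25]. Every estimator using single-copy measurements, adaptive or not, needs $\Omega(dr^2/\varepsilon^2)$ copies [NZ26]. Table I compares these bounds with ours.

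**Table I.** Copies and time for rank at most $r$, at constant success probability.

| Estimator | Copies | Time |
|---|---|---|
| Any estimator | $\Omega(dr/\varepsilon^2)$ | $\Omega(dr/\varepsilon^2)$ |
| Any single-copy estimator | $\Omega(dr^2/\varepsilon^2)$ | $\Omega(dr^2/\varepsilon^2)$ |
| Theorem 7, $r=d$ | $O(d^2/\varepsilon^2)$ | $\tilde O(d^2/\varepsilon^2+d^{5/2}/\varepsilon)$ |
| Theorem 7, $\varepsilon\le d^{-1/2}$ | $O(dr/\varepsilon^2)$ | $\tilde O(dr/\varepsilon^2)$ |
| Theorem 11 | $O(dr\log d/\varepsilon^2)$ | $\tilde O(dr/\varepsilon^2+dr^{3/2}/\varepsilon)$ |

Hence the time complexity of state estimation in our model is $\tilde\Theta(dr/\varepsilon^2)$ for all sufficiently small $\varepsilon\le r^{-1/2}$. For every sufficiently small $\varepsilon$, joint measurements are faster than all single-copy strategies by a factor of at least $\min\{r,\sqrt r/\varepsilon\}$, up to logarithms.

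## VII. Conclusion

A weakly coupled pointer estimates a state from the optimal number of copies, and sharing its lookups among copies makes it fast. The resulting estimator is online, and at high precision its time is optimal up to logarithms. It requires a large noiseless quantum register, and we have not optimized the constants, so these results concern asymptotic complexity rather than present experiments.

Three questions remain open. First, for $\varepsilon>r^{-1/2}$ a factor $\varepsilon\sqrt r$ separates our time bound from the lower bound. It comes from the simulation in Lemma 6, and a similar square root appears in Grover-based unitary synthesis [Ros21]. Second, we do not know whether the factor $\log d$ in Theorem 11 can be removed at the same running time. Third, our guarantees are in trace norm, and we have not obtained the optimal infidelity rate at comparable cost.

## Appendix A: Auxiliary lemmas

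The first lemma converts a Ky Fan bound into a trace-norm bound. It uses randomized subspace iteration, whose analysis we recall from [HMT11].

**Lemma 12.** *Let $X$ be Hermitian and let $\rho$ have rank at most $r$. Using $O(\log(d/\delta))$ products of $X$ with matrices of at most $2r$ columns, and $\tilde O(dr^{\omega-1})$ further operations, one can find $\sigma$ in factored form such that, with probability at least $1-\delta$,*
$$
\|\sigma-\rho\|_1\le21\|X-\rho\|_{(r)} .
$$

*Proof.* If $2r\ge d$, take $\sigma=X$. Otherwise let $e=\|X-\rho\|_{(r)}$, and let $E$ be the part of $X-\rho$ given by its $r$ eigenvalues of largest modulus. Then $\|E\|_1=e$ and $\|X-\rho-E\|\le e/r$.

Split $X=X_1+X_2$, where $X_1$ carries the $2r$ eigenvalues of largest modulus and has eigenvector matrix $V_1$. Since $\rho+E$ has rank at most $2r$, we have $\|X_2\|\le e/r$.

Let $\Omega$ be a standard complex Gaussian $d\times2r$ matrix. Let $P$ be a rank-$2r$ projector whose range contains that of $X^p\Omega$, found by QR factorization. Then
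$$
(I-P)X^p=(I-P)X_2^p\big(I-\Omega(V_1^\dagger\Omega)^{-1}V_1^\dagger\big).
$$
The matrix $V_1^\dagger\Omega$ is square Gaussian, so the last factor has norm at most $\mathrm{poly}(d/\delta)$ with probability $1-\delta$. Jensen's inequality gives $\|Xv\|^p\le\|X^pv\|$ for unit vectors $v$. Thus a suitable $p=O(\log(d/\delta))$ ensures $\|(I-P)X\|\le2e/r$.

Set $\sigma=PXP$. Then $\|X-\sigma\|\le4e/r$. The matrix $\sigma-\rho-E$ has rank at most $4r$ and operator norm at most $5e/r$, so $\|\sigma-\rho\|_1\le20e+e$. ∎

The second lemma makes the estimate physical, at the cost of one eigendecomposition of the middle factor.

**Lemma 13.** *Let $\sigma$ be Hermitian with positive part $\sigma_+$. Let $\hat\rho=\sigma_+/\operatorname{tr}\sigma_+$, or any pure state if $\sigma_+=0$. Then $\|\hat\rho-\rho\|_1\le4\|\sigma-\rho\|_1$ for every state $\rho$.*

*Proof.* Put $e=\|\sigma-\rho\|_1$. Since $\rho\succeq0$, the negative part of $\sigma$ has trace at most $e$. So $\|\sigma_+-\rho\|_1\le2e$. Moreover, $\|\hat\rho-\sigma_+\|_1=|1-\operatorname{tr}\sigma_+|\le2e$. ∎

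The last lemma avoids forming the MEG iterates as dense matrices, following [AK07].

**Lemma 14.** *Consider an iterate $A_t$ in the proof of Lemma 10, and fix a constant $\beta\in(0,1)$. Each of the following takes time $\tilde O(dk^{\omega-1})$.*

*(a) Constructing an implicit Hermitian matrix $\hat A_t$ with $\|\hat A_t-A_t\|_1\le\beta$, except with a prescribed probability $\delta'$, and multiplying it by a $d\times O(k)$ matrix.*

*(b) Estimating the blocks of $\Phi_t(A_t)$ to trace-norm error $\beta$ with probability at least $1-\beta$.*

*Proof.* The matrix $G_t$ is a sum of at most $T$ terms, each block diagonal in a Clifford basis. Multiplying it by a $d\times O(k)$ matrix costs $\tilde O((d/k)k^\omega)$. Also $\|G_t\|\le T$.

Fix a small constant $\gamma$. Taylor polynomials $M_\pm$ of $e^{\pm G_t/2}$ of degree $O(T)$ achieve $\|M_\pm^2-e^{\pm G_t}\|_1\le\gamma$. Let $\zeta=\operatorname{tr}(M_+^2+M_-^2)$, which is at least $2d-2\gamma$. Average $\|M_+v\|^2+\|M_-v\|^2$ over $O(\log(2/\delta'))$ standard complex Gaussian vectors $v$. By Bernstein's inequality, the result $\hat\zeta$ is within a factor $1\pm\gamma$ of $\zeta$, except with probability $\delta'$. Then
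$$
\hat A_t=(M_+^2-M_-^2)/\hat\zeta
$$
is within $O(\gamma)$ of $A_t$ in trace norm. This proves (a).

For (b), let $W=M_\pm^2/\hat\zeta$ and $\hat W=M_\pm\Omega\Omega^\dagger M_\pm/(\ell\hat\zeta)$, where $\Omega$ is a fresh standard complex Gaussian $d\times\ell$ matrix. In the basis given by $C_t$, each diagonal block $\hat W_c$ is a Gaussian sample covariance matrix with mean $W_c$. Hence $\mathbb E\|\hat W_c-W_c\|_F^2=(\operatorname{tr}W_c)^2/\ell$, and
$$
\mathbb E\|\Phi_t(\hat W-W)\|_1\le\sum_c\sqrt{k/\ell}\,\operatorname{tr}W_c=\sqrt{k/\ell}\,\operatorname{tr}W .
$$
When $\hat\zeta$ is accurate, $\operatorname{tr}W\le2$. Take $\gamma$ and $\delta'$ small compared with $\beta$, and take $\ell$ to be a large constant multiple of $k$. Markov's inequality then gives the required accuracy for the difference of the two sketches. Forming their blocks takes $O(d/k)$ products of matrices of size $O(k)$. ∎
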